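\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\sprod}[1]{\langle #1 \rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sparse solutions of total-variation regularized problems:\\
a proof by linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Flinth and Weiss states that an inverse problem with $m$ linear
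measurements, regularized by the total variation of $Lu$, has an $m$-sparse
solution whenever it has a solution. Our first contribution is a short proof
that uses no compactness, limit, separation theorem or extreme point. It cuts
the domain in two, divides out the integral over one part, and applies
induction to both parts. Our second contribution concerns the statement. The
original argument tacitly needs the projection onto the range of $L$ to be a
contraction, which is automatic when $L$ is onto. We prove the theorem under
this condition and show that it is false without it, even for projections of
norm arbitrarily close to one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a signal $u$ in a vector space $\B$ is known only through a
perturbed version $b$ of the vector $Au=(\sprod{a_i,u})_{1\leq i\leq m}$. A
common estimator of $u$ is a minimizer of
\begin{equation}\label{eq:main}
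 \inf_{u\in\B} J(u):=f_b(Au)+\norm{Lu}_{TV},
\end{equation}
where $f_b:\R^m\to\R\cup\{+\infty\}$ measures the fit to the data and the
linear operator $L$ sends signals to measures. Flinth and Weiss
\cite[Theorem 1]{FW} state that, for an arbitrary $f_b$, some minimizer is
the sum of an element of $\ker L$ and a combination of at most $m$ atoms
$L^+\delta_x$, with $L^+$ a pseudoinverse of $L$. The purpose of this paper
is to prove that result with as few tools as possible.

\paragraph{Contributions and related works}

We make two contributions, one to the proof and one to the statement.

Regarding the proof, the difficulty is to replace a general measure by a
finitely supported one with the same measurements and no larger norm. The
number of atoms is then reduced by the exchange step familiar from
Carath\'eodory's theorem. For $L=\Id$, the result goes back to
Zuhovicki\u{\i}; see the history in \cite{BCDDGW}. Fisher and Jerome \cite{FJ}
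and Unser, Fageot and Ward \cite{UFW} overcome the difficulty with weak-$*$
compactness and the Krein--Milman theorem. Flinth and Weiss solve a sequence
of discretized problems and extract a weak-$*$ limit. Later works treat general
regularizers. Boyer et al.\ \cite{BCDDGW} and Duval \cite{Duval} build on
results of Dubins and Klee about faces of convex sets, and need an extreme
point of the solution set, which compactness supplies. Bredies and Carioni
\cite{BC} combine the theorems of Krein--Milman and Carath\'eodory with
duality.

The shortest earlier route that we know, and the closest to ours, works in the
space of measurements. It rests on the fact that the mean of a random vector
lies in the convex hull of its values. This is the core of Richter's theorem
\cite{Richter}; see also \cite{RW}, and \cite{RSSZ} for the use of
Carath\'eodory's theorem in $\ell_1$ regularization over measures. That fact
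contains the whole difficulty. Its usual proofs
\cite[Theorem 1]{BT}, \cite[Section 1.4]{diDio} invoke the supporting
hyperplane theorem for a convex set that need not be closed, and treat
interior and boundary points separately. For continuous integrands vanishing
at infinity, one may use compactness and strict separation instead.

We show that these tools can all be dropped. The classical induction on the
dimension has to find a supporting hyperplane and restricts the problem to it.
Ours cuts along \emph{any} coordinate that is not almost everywhere zero, and
lowers the dimension by a quotient. The argument (Lemma~\ref{lem:mean}) is a
few lines long. Apart from linear algebra, the entire proof of the theorem
uses only linearity and strict positivity of the integral, and the splitting
of a measure into its positive and negative parts. The statement of
Lemma~\ref{lem:mean} is classical, the exchange step is that of Carath\'eodory
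and Steinitz, and the elimination of $\ker L$ follows \cite{FW}. What we
believe to be new is the proof of Lemma~\ref{lem:mean}. Its idea of sorting by
the sign of a coordinate and recombining the two classes is akin to the
elimination methods of Fourier, Motzkin and Dines \cite{Dines} for finite
linear systems.

Regarding the statement, \cite[Theorem 1]{FW} also admits operators that are
not onto, and \emph{in that generality it is false}. We prove it, with the
original bound on the number of atoms, under condition \eqref{eq:contraction}
below. The proof in \cite{FW} relies on this condition without stating it, and
all four classes of examples given there satisfy it.
Proposition~\ref{prop:counter} shows that the constant in
\eqref{eq:contraction} cannot be increased, and Proposition~\ref{prop:codim}
gives a corrected bound when the range is defined by finitely many moment
conditions. That a proper range changes the atoms was observed in finite
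dimensions in \cite[Section 4.1.3]{BCDDGW}, and for periodic splines by Fageot
and Simeoni \cite{FS}.

\section{Main results}\label{sec:main}

\subsection{Notation}

We fix an open set $\Omega\subseteq\R^d$ and write $\M$ for the space of
finite signed Radon measures on it, with norm
$\norm{\mu}_{TV}=|\mu|(\Omega)$. Each $\mu\in\M$ equals $s|\mu|$ for some
measurable $s:\Omega\to\{-1,1\}$. We write $\calD'(\Omega)$ for the
distributions and $\calC_0(\Omega)$ for the continuous functions vanishing at
infinity. The set $\conv S$ consists of the \emph{finite} convex combinations
of points of $S$; no closure is taken. Empty sums are zero. The function
$\iota_{\{b\}}$ is $0$ at $b$ and $+\infty$ elsewhere. References to
\cite{FW} are to its arXiv text.

\begin{remark}\label{rem:domain}
The proofs of Theorem~\ref{thm:structure} and Proposition~\ref{prop:codim} do
not use the topology of $\Omega$. They apply word for word to the torus and to
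the other locally compact domains allowed by \cite[Remark 1]{FW}.
\end{remark}

\subsection{Assumptions}

The setting and the four assumptions are those of \cite{FW}. We are given a
continuous linear operator $L$ on $\calD'(\Omega)$ and a seminorm
$\norm{\cdot}_K$, possibly taking the value $+\infty$, that vanishes at no
nonzero point of $\ker L$. The signal space is
\[
 \B=\{u\in\calD'(\Omega) : Lu\in\M,\ \norm{u}_K<\infty\},
 \qquad \norm{u}=\norm{Lu}_{TV}+\norm{u}_K .
\]
From now on, $L$ is regarded as a map from $\B$ to $\M$.

\begin{assumption}[On $\B$]\label{ass:B}
The normed space $\B$ is complete.
\end{assumption}

\begin{assumption}[On $L$]\label{ass:L}
The subspace $\ran L$ is closed, and there are closed subspaces $V$ and $W$
with $\B=\ker L\oplus V$ and $\M=\ran L\oplus W$.
\end{assumption}

Let $\Pi$ be the projection onto $\ran L$ along $W$, and set
$L^+=(L|_V)^{-1}\Pi:\M\to\B$. We only need the two resulting identities
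\begin{equation}\label{eq:pinv}
 LL^+=\Pi \qquad\text{and}\qquad u-L^+Lu\in\ker L \quad (u\in\B).
\end{equation}

\begin{assumption}[On $a_i$]\label{ass:a}
For each $a_i\in\B^*$, there is $\rho_i\in\calC_0(\Omega)$ such that
$\sprod{a_i,L^+\mu}=\int_\Omega\rho_i\,d\mu$ for all $\mu\in\M$.
\end{assumption}

\begin{assumption}[Solvability]\label{ass:solv}
The infimum in \eqref{eq:main} is attained.
\end{assumption}

No convexity or continuity is asked of $f_b$. Finally, the tacit condition
mentioned in the introduction reads
\begin{equation}\label{eq:contraction}
 \norm{\Pi\delta_x}_{TV}\leq 1 \quad\text{for all } x\in\Omega. \tag{C}
\end{equation}
It holds whenever $\norm{\Pi}\leq 1$. In particular it holds when $L$ is onto,
since then $\Pi=\Id$.

\subsection{Structure of the solutions}

Set $\overline m=m-\dim A(\ker L)$.\footnote{The statement in \cite{FW} has
$A^*(\ker L)$, a misprint for the space $A(\ker L)$ used in its proof.} We
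call a signal \emph{$n$-sparse} if it can be written as
\begin{equation}\label{eq:sparse}
 \hat u=u_K+\sum_{k=1}^p d_kL^+\delta_{x_k},
 \qquad p\leq n,\quad u_K\in\ker L,\quad d_k\in\R,\quad x_k\in\Omega .
\end{equation}

\begin{theorem}\label{thm:structure}
Let Assumptions \ref{ass:B}, \ref{ass:L} and \ref{ass:a} hold.
\begin{enumerate}[(i)]
\item For all $\mu\in\M$ and $u\in L^+\mu+\ker L$, there is an
$\overline m$-sparse signal \eqref{eq:sparse} with $A\hat u=Au$ and
$\sum_k|d_k|\leq\norm{\mu}_{TV}$.
\item If Assumption \ref{ass:solv} and condition \eqref{eq:contraction} hold
as well, then problem \eqref{eq:main} has an $\overline m$-sparse solution.
\end{enumerate}
\end{theorem}

The proof has three steps. The second rests on two short lemmas, proved in
Section~\ref{sec:lemmas}.

\begin{proof}
\textbf{Step 1: Dividing out the kernel.}
Let $\pi$ be the quotient map from $\R^m$ to $F=\R^m/A(\ker L)$, a space of
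dimension $\overline m$, and let $h=\pi\circ(\rho_1,\dots,\rho_m)$. By
Assumption~\ref{ass:a}, $\pi AL^+\nu=\int h\,d\nu$ for all $\nu\in\M$. In
particular, $\pi Au=\int h\,d\mu$.

\medskip\noindent\textbf{Step 2: Replacing the measure.}
Lemma~\ref{lem:atoms} gives $\nu=\sum_{k=1}^pd_k\delta_{x_k}$ with
\[
 p\leq\overline m,\qquad \int h\,d\nu=\int h\,d\mu,\qquad
 \sum_k|d_k|\leq\norm{\mu}_{TV}.
\]
Thus $\pi A(u-L^+\nu)=0$, which means that $A(u-L^+\nu)=Au_K$ for some
$u_K\in\ker L$. The signal $\hat u=u_K+L^+\nu$ proves (i).

\medskip\noindent\textbf{Step 3: Comparing the costs.}
Let $u$ solve \eqref{eq:main}. By \eqref{eq:pinv}, we may apply (i) with
$\mu=Lu$. Then $f_b(A\hat u)=f_b(Au)$ and, by \eqref{eq:contraction},
\[
 \norm{L\hat u}_{TV}=\Big\Vert\sum_kd_k\Pi\delta_{x_k}\Big\Vert_{TV}
 \leq\sum_k|d_k|\leq\norm{Lu}_{TV}.
\]
Hence $J(\hat u)\leq J(u)$, which proves (ii).
\end{proof}

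\begin{remark}\label{rem:gap}
Step 2 of the proof in \cite{FW} writes $u=u_K+L^+\mu$ and minimizes
$\norm{\mu}_{TV}$ in place of $\norm{Lu}_{TV}=\norm{\Pi\mu}_{TV}$. Part (i)
shows, for every $L$, that a minimizer of this modified problem can be replaced
by one with at most $\overline m$ atoms. Condition \eqref{eq:contraction} is
what justifies the return to \eqref{eq:main}.
\end{remark}

\subsubsection{Example: surjective operators}

The operators treated in \cite[Section 2.3]{FW} are the identity, the
spline-admissible operators of \cite{UFW}, differential operators with
continuous Green functions, and the derivative $D$ on $BV(]0,1[)$. Each has
range $\M$, so Theorem~\ref{thm:structure}(ii) gives the stated conclusion in
all of these cases.

Like Richter's theorem, our proof does not use continuity or decay of the
$\rho_i$: bounded Borel functions suffice. For instance, let $L=D$ and let $V$
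be the functions of mean zero. The one-sided sample $\sprod{a,u}=u(t+)$, with
$0<t<1$, corresponds to $\rho(x)=1_{]0,t]}(x)-(1-x)$. It violates
Assumption~\ref{ass:a}, yet it may be included among the measurements.

\subsubsection{A case of failure: operators that are not onto}

Without \eqref{eq:contraction}, the number of atoms admits no bound in terms
of $m$.

\begin{proposition}\label{prop:counter}
For every integer $N\geq2$ and every $\epsilon>0$, there is an instance of
\eqref{eq:main} satisfying Assumptions \ref{ass:B}--\ref{ass:solv}, with
$\Omega=\R$, $m=\overline m=1$ and $\norm{\Pi}\leq1+\epsilon$, that has no
$(N-1)$-sparse solution.
\end{proposition}

A bound can be restored when the range is described by finitely many moments.
Each of them costs at most one more atom.

\begin{proposition}\label{prop:codim}
Let Assumptions \ref{ass:B}--\ref{ass:solv} hold, and suppose that
\[
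 \ran L=\Big\{\mu\in\M:\int\psi_j\,d\mu=0,\ 1\leq j\leq c\Big\}
\]
for some bounded Borel functions $\psi_1,\dots,\psi_c$. Then \eqref{eq:main}
has an $(\overline m+c)$-sparse solution \eqref{eq:sparse}, which moreover
satisfies $L\hat u=\sum_kd_k\delta_{x_k}$.
\end{proposition}

\subsubsection{Example: $L=D$ and the space $BV(\T)$}

The extra atom is already needed for the derivative on $\T=\R/\mathbb{Z}$,
which is a Fredholm operator; compare \cite[Section 2.3]{FS}. Its range
consists of the measures $\mu$ with $\mu(\T)=0$, so $c=1$. Let $W$ be spanned
by the Lebesgue measure $dt$, so that $\Pi\delta_x=\delta_x-dt$. Take the
single measurement $Au=\int\cos(2\pi t)\,d(Du)(t)$ and $f_b=\iota_{\{2\}}$.
Then $\overline m=1$. A feasible $u$ has $\norm{Du}_{TV}\geq2$, with equality
exactly when $Du=\alpha\delta_0-\beta\delta_{1/2}$ with $\alpha,\beta\geq0$
and $\alpha+\beta=2$. Since $Du(\T)=0$, the solutions are the signals with
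$Du=\delta_0-\delta_{1/2}$. This measure is not a multiple of any
$\delta_x-dt$, so $\overline m+c=2$ atoms are necessary.

\section{Proofs}\label{sec:proofs}

\subsection{Structure of solutions}\label{sec:lemmas}

The first lemma turns an integral into a finite sum.

\begin{lemma}\label{lem:mean}
Let $\lambda$ be a nonzero positive measure on a measurable space $T$, and let
$F$ be a finite dimensional real vector space. If $g:T\to F$ is integrable and
$\int_Tg\,d\lambda=0$, then $0\in\conv g(T)$.
\end{lemma}

\begin{proof}
We use induction on $\dim F$. If $g=0$ almost everywhere, as happens when
$\dim F=0$, then $0\in g(T)$. Otherwise, pick a coordinate $\ell:F\to\R$ such
that $\ell\circ g$ is not almost everywhere zero, and set
\[
 T_+=\{\ell\circ g>0\},\qquad T_-=\{\ell\circ g\leq0\},\qquad
 v=\int_{T_+}g\,d\lambda=-\int_{T_-}g\,d\lambda .
\]
Since $\ell\circ g$ has integral zero, $\lambda(T_+)>0$. Hence $\ell(v)>0$, so
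$v\neq0$ and $\lambda(T_-)>0$ too.

Modulo $v$, the map $g$ has integral zero on each of $T_+$ and $T_-$. The
induction hypothesis, applied twice in $F/\R v$, gives $\alpha,\beta\in\R$
with
\[
 \alpha v\in\conv g(T_+)\qquad\text{and}\qquad\beta v\in\conv g(T_-).
\]
Applying $\ell$ shows that $\alpha>0\geq\beta$. Therefore
$0\in[\beta v,\alpha v]\subseteq\conv g(T)$.
\end{proof}

The second lemma shortens the sum by the classical exchange step.

\begin{lemma}\label{lem:atoms}
Let $\mu\in\M$, and let $h$ be a $|\mu|$-integrable map from $\Omega$ to a
finite dimensional real vector space $F$. There are $p\leq\dim F$ points
$x_k\in\Omega$ and scalars $d_k\in\R$ such that
\[
 \sum_{k=1}^pd_kh(x_k)=\int h\,d\mu\qquad\text{and}\qquad
 \sum_{k=1}^p|d_k|\leq\norm{\mu}_{TV}.
\]
\end{lemma}

\begin{proof}
If $\mu=0$, take $p=0$. Otherwise, rescale so that $\norm{\mu}_{TV}=1$, and
write $\mu=s|\mu|$ and $y=\int h\,d\mu$. Lemma~\ref{lem:mean}, with
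$\lambda=|\mu|$ and $g=sh-y$, gives a representation
\[
 y=\sum_{k=1}^pw_kv_k,\qquad v_k=\pm h(x_k),\qquad w_k\geq0,\qquad
 \sum_kw_k\leq1 .
\]
Choose such a representation with $p$ minimal, and suppose that
$\sum_kc_kv_k=0$ with the $c_k$ not all zero. After a change of sign,
$\sum_kc_k\geq0$, so some $c_k$ is positive. For
$t=\min\{w_k/c_k:c_k>0\}$, the weights $w_k-tc_k$ satisfy the same conditions
and one of them is zero, contradicting minimality. So the $v_k$ are linearly
independent and $p\leq\dim F$. Take $d_k=\pm w_k$, with the sign used in
$v_k$.
\end{proof}

This completes the proof of Theorem~\ref{thm:structure}.

\subsection{Operators that are not onto}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
For $1\leq j\leq N$, choose a smooth function $\phi_j$ with compact support in
$]j-\frac12,j+\frac12[$ and $0\leq\phi_j\leq1=\phi_j(j)$. For
$u\in\calD'(\R)$, put $\alpha_j(u)=\sprod{u,\phi_j}$ and
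\[
 Lu=\sum_{j=1}^N\alpha_j(u)\,\delta_j
 +\frac\epsilon2\sum_{j=1}^{N-1}\big(\alpha_j(u)-\alpha_{j+1}(u)\big)\,
 \delta_{-j},
 \qquad Au=\sum_{j=1}^N\alpha_j(u).
\]
The operator $L$ is continuous from $\calD'(\R)$ to $\M$. It satisfies
$\alpha_j(Lu)=\alpha_j(u)$ for all $j$, hence $L^2=L$ and $AL=A$. As the
$\phi_j$ have disjoint supports,
\[
 \norm{L\mu}_{TV}\leq(1+\epsilon)\sum_j|\alpha_j(\mu)|
 \leq(1+\epsilon)\norm{\mu}_{TV}\qquad(\mu\in\M).
\]
Take $\norm{\cdot}_K=\norm{\cdot}_{TV}$. Then $\B$ is $\M$ with an equivalent
norm, and $L$ is a bounded projection on it. Assumptions \ref{ass:B} and
\ref{ass:L} hold with $V=\ran L$ and $W=\ker L$, and $L^+=\Pi=L$. Since
$AL=A$, Assumption~\ref{ass:a} holds with $\rho_1=\sum_j\phi_j$, and
$A(\ker L)=\{0\}$, so $\overline m=1$.

Let $f_b=\iota_{\{N\}}$. Every feasible $u$ satisfies
\[
 \norm{Lu}_{TV}=\sum_{j=1}^N|\alpha_j(u)|
 +\frac\epsilon2\sum_{j=1}^{N-1}|\alpha_j(u)-\alpha_{j+1}(u)|\geq N,
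\]
with equality exactly when $\alpha_j(u)=1$ for all $j$. Equality is attained
at $u=\sum_j\delta_j$, so Assumption~\ref{ass:solv} holds. If a solution
$\hat u$ has the form \eqref{eq:sparse}, then
$1=\alpha_j(\hat u)=\sum_kd_k\phi_j(x_k)$ for every $j$. Each of the $N$
disjoint supports must therefore contain some $x_k$, and $p\geq N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:codim}]
Let $u$ be a solution and $\mu=Lu$. In Step 2 of the proof of
Theorem~\ref{thm:structure}, apply Lemma~\ref{lem:atoms} to the map
$(h,\psi_1,\dots,\psi_c)$, with values in $F\times\R^c$. This gives
$\nu=\sum_{k=1}^pd_k\delta_{x_k}$ and $\hat u=u_K+L^+\nu$ with
$p\leq\overline m+c$, $A\hat u=Au$ and
$\norm{\nu}_{TV}\leq\norm{Lu}_{TV}$. In addition,
$\int\psi_j\,d\nu=\int\psi_j\,d\mu=0$ for all $j$. Hence $\nu\in\ran L$, so
$L\hat u=\Pi\nu=\nu$ and $J(\hat u)\leq J(u)$.
\end{proof}

\section{Conclusion \& Outlook}

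Any solution of \eqref{eq:main} can be turned into a sparse one by finitely
many integrations and linear operations, provided $L$ is onto or, more
generally, \eqref{eq:contraction} holds. Compactness remains useful for
checking Assumption~\ref{ass:solv}, but the structure theorem itself does not
need it. When \eqref{eq:contraction} fails, the bound $\overline m$ can fail
too, and $\overline m+c$ replaces it for ranges defined by $c$ moment
conditions.

Lemma~\ref{lem:mean} holds on any measure space. The same argument should
therefore apply to other regularizers for which every signal is an integral of
atoms at no extra cost. The total variation of the gradient, through the
coarea formula, is a natural candidate; its sparse solutions were described
by means of extreme points in \cite{BCDDGW,BC}.

\end{document}
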